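# Oracle efficiency of sorting by an estimated single index

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle efficiency for the link function of a single-index model is usually proved one smoother at a time. We study the data that the smoothers receive. The dimension $d$ is fixed, the predictors have a density and finite variance, and the law of the response depends on them only through the index, in a Hellinger-Lipschitz way. For $\sqrt n$-consistent roots of smooth, nondegenerate estimating equations of projection type, the responses sorted by the estimated index are asymptotically indistinguishable in total variation from the responses sorted by the true index. Neither sample splitting nor symmetry of the design is needed. The full plug-in sample is equivalent to an oracle sample with a monotonically warped index, and the warp cannot be omitted in general. We then allow an arbitrary estimator with rate $n^{-\gamma}$, $\gamma\le 1/2$, assuming a bounded regular design, a twice differentiable link and smooth additive errors. If $\gamma\ge1/4$, every statement about the sorted responses that fails for the oracle with probability at most $n^{-\kappa}$, where $\kappa>(2-\gamma)(d-1)$, holds after plug-in with probability tending to one. Neither $1/4$ nor $(2-\gamma)(d-1)$ can be lowered.

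**MSC subject classifications:** Primary 62G08; secondary 62G15, 62G30.

**Keywords and phrases:** Concomitants, confidence band, oracle efficiency, single-index, total variation.

## 1. Introduction

Regression on one predictor has a much larger toolbox than regression on many. It includes kernels and splines, and also wavelets, trees, isotonic fits, multiscale tests and simultaneous confidence bands (SCBs). The single-index model
$$Y=g(X^\top\theta_0)+\varepsilon \tag{1.1}$$
offers to carry this toolbox to a predictor $X\in\mathbb R^d$. The unit vector $\theta_0$ is estimated by some $\hat\theta$, see for instance [15, 16, 25], and the pairs $(X_i^\top\hat\theta,Y_i)$ are analysed as if $\hat\theta$ were $\theta_0$.

Gu and Yang [13] justified this practice for two kernel smoothers. For any $\sqrt n$-consistent $\hat\theta$, they showed that the Nadaraya-Watson and local linear estimators are uniformly within $O_p(n^{-1/2})$ of their oracle versions. They deduced an SCB and expected the same to hold for splines. Related results are the bands of [18], the tests of [23] and the expansions for generated covariates in [14, 20]. These works treat particular statistics that are stable in $\theta$. Many statistics are not stable: an error of size $n^{-1/2}$ moves a typical observation by about $\sqrt n$ places in the ordering by index, and replaces its neighbours.

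We therefore compare the data sets themselves, in fixed dimension and for a response that depends on a continuous predictor only through the index. Our object is the vector of responses sorted by the index, known as the concomitants or induced order statistics [7, 8].

Theorem 1 concerns smooth $\sqrt n$-consistent estimators defined through the projected data. It shows that no test can asymptotically distinguish the responses sorted by $X^\top\hat\theta$ from those sorted by $X^\top\theta_0$. Hence every order-based procedure has its oracle law. The theorem also identifies the whole effect of estimation as a monotone warp of the index axis. This yields a transfer principle for bands built from any smoother.

Theorem 2 drops all structure on the estimator, under stronger smoothness of the model. It shows that the rate $n^{-1/4}$ suffices to transfer every oracle guarantee about the sorted responses whose failure probability is a small enough power of $n$. It also determines the critical power and shows that the rate is sharp.

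Several ingredients have precedents. Limit laws of unstable statistics are usually transferred by rounding $\hat\theta$ to a grid, a device of Le Cam [17] used in [1, 3]. We use instead a Kac-Rice argument, which gives densities of estimators in [22] and counts critical points of index-type risks in [4, 19]. Splitting off a smooth component of a distribution is a standard step toward total variation limits [6]. Linear orderings were counted in [11] and used for index models in [5], and union bounds over data-dependent choices are central to [12]. First-order cancellation under index restrictions appears for smooth functionals in [14], and the rate $n^{-1/4}$ is familiar from orthogonal estimating equations [10]. To our knowledge, the invariance of the whole sorted vector for a general design and the sharp exponents are new.

Section 2 gives the theorems. Section 3 separates the effect of reusing the data from the effect of a wrong direction. Section 4 verifies the conditions of Theorem 1 for a profile least squares estimator. The Appendix contains the proofs.

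## 2. Main results

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, with $d\ge2$ fixed. For a unit vector $\theta$, let $F_\theta$ be the distribution function of $X^\top\theta$, and write $F_0=F_{\theta_0}$. Define
$$\mathbf D(\theta)=\{(X_i^\top\theta,Y_i)\}_{i=1}^n .$$
Let $\mathbf Y(\theta)\in\mathbb R^n$ list the responses in increasing order of $X_i^\top\theta$, with ties broken by $i$. We write $d_{TV}$ for the total variation distance between the laws of two random elements.

Put $q=d-1$, and let the columns of $B$ be an orthonormal basis of $\theta_0^\perp$. Set
$$T=X^\top\theta_0,\qquad \xi=B^\top X,\qquad m(t)=E(\xi\mid T=t),$$
$$\theta_v=\frac{\theta_0+Bv}{(1+|v|^2)^{1/2}},\qquad T_v=T+v^\top\xi,\qquad v\in\mathbb R^q .$$
Thus $T_v$ is a positive multiple of $X^\top\theta_v$. Estimators are unit vectors, and we write $\hat\theta=\theta_{\hat u/\sqrt n}$ when $\hat\theta^\top\theta_0>0$.

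The first theorem uses the following assumptions.

**(A1)** $\hat\theta-\theta_0=O_p(n^{-1/2})$.

**(A2)** $X$ has a Lebesgue density and $E|X|^2<\infty$.

**(A3)** Given $X$, the response has density $p_T$ with respect to a $\sigma$-finite measure $\mu$, and $\|p_t^{1/2}-p_s^{1/2}\|_{L_2(\mu)}\le L|t-s|$ for all real $s,t$.

**(A4)** There is an estimating function
$$\Psi_n(u)=n^{-1/2}\sum_{i=1}^n a_{ni}(u)\,\xi_i+b_n(u), \tag{2.1}$$
in which the scalars $a_{ni}(u)$ and the vector $b_n(u)$ are measurable functions of $u$ and $\mathbf D(\theta_{u/\sqrt n})$. For a nonsingular matrix $H$ and a function $a$ such that $\psi=a(T,Y)\{\xi-m(T)\}$ is square integrable:

1. with probability tending to one, $\Psi_n(\hat u)=0$ and $\Psi_n$ is differentiable at $\hat u$; moreover $\nabla\Psi_n(\hat u)\to_p-H$;
2. for each fixed $u$, $\Psi_n(u)=n^{-1/2}\sum_i\psi_i-Hu+o_p(1)$;
3. for each $K$, $\sup_{|u|\le K}n^{-1}\sum_i|a_{ni}(u)-a(T_i,Y_i)|\to_p0$.

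**(A5)** There are an open interval $I$, an open cube $\mathcal C$ and a set $A$ with $0<\mu(A)<\infty$ such that the density of $(T,\xi,Y)$ is bounded away from zero on $I\times\mathcal C\times A$, and $|a|$ is bounded away from zero on $I\times A$.

Assumption (A3) holds in (1.1) if $g$ is Lipschitz and $\varepsilon$ is independent of $X$ with finite Fisher information. It also allows discrete responses and variances that vary with the index. By the chain rule, the gradient of any smooth criterion that depends on $\theta$ only through $\mathbf D(\theta)$ has the form (2.1). We call such equations of projection type. Items 1 and 2 of (A4) are the usual steps in a proof of asymptotic normality.

The matrix $\Sigma=E\psi\psi^\top$ is positive definite by (A2), (A3) and (A5). Let $U\sim N(0,H^{-1}\Sigma H^{-\top})$ be independent of the data. Put $\theta^*=\theta_{U/\sqrt n}$, and define the nondecreasing maps $\Phi_\theta=F_\theta^{-1}\circ F_0$.

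**Theorem 1.** *Under (A1)–(A5), as $n\to\infty$,*
$$d_{TV}\Big[\big(\hat\theta,\mathbf D(\hat\theta)\big),\ \big(\theta^*,\{(\Phi_{\theta^*}(T_i),Y_i)\}_{i=1}^n\big)\Big]\to0, \tag{2.2}$$
$$d_{TV}\Big[\big(\hat\theta,\mathbf Y(\hat\theta)\big),\ \big(\theta^*,\mathbf Y(\theta_0)\big)\Big]\to0. \tag{2.3}$$
*If $P\{m(T)\ne0\}>0$, then $\liminf_n d_{TV}[\mathbf D(\hat\theta),\mathbf D(\theta_0)]>0$.*

By (2.3), every function of the sorted responses has its oracle law, with an error that vanishes uniformly over all such functions. Examples are isotonic and regression tree fitted values, difference-based variance estimators, runs and multiscale statistics, and Chatterjee's coefficient [9]. Any tuning based on the sorted responses is included.

The last assertion shows that the warp in (2.2) is needed. It is nevertheless harmless for bands.

**Corollary 1.** *Let (A1)–(A5) hold in (1.1), with $g$ Lipschitz and $\varepsilon$ independent of $X$ with finite Fisher information. Take any rule that computes a band on an interval $J$ from a univariate regression sample. Suppose that, for all $u\in\mathbb R^q$ and $w\in C_c^\infty(\mathbb R)$, its asymptotic coverage is at least $1-\alpha$ in the univariate model with design law $F_{\theta_{u/\sqrt n}}$, regression function $g\{t+n^{-1/2}w(t)\}$ and errors distributed as $\varepsilon$.*

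*If $\sqrt n\,r_n\to\infty$, then the band computed from $\mathbf D(\hat\theta)$ and widened by $r_n$ covers $g$ on $J$ with asymptotic probability at least $1-\alpha$. If the univariate coverages tend to exactly $1-\alpha$, the band narrowed by $r_n$ has asymptotic coverage at most $1-\alpha$.*

The hypothesis concerns univariate regression only. It holds for any band that is honest over a class containing these small perturbations, whether it uses kernels, splines or wavelets.

We now allow arbitrary estimators, under the following assumptions on the model.

**(B1)** $X$ is bounded and has a bounded density, which is bounded away from zero on some ball.

**(B2)** $E(X\mid X^\top\theta=t)$ has a version that is Lipschitz in $(\theta,t)$, for $\theta$ near $\theta_0$ and $t$ in the support of $X^\top\theta$.

**(B3)** Model (1.1) holds, $g'$ and $g''$ are bounded and continuous, and $P\{g'(T)\neq0\}>0$. The error is independent of $X$ and has density $e^{\ell}$, with $\ell''$ bounded.

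Normal, logistic and Student errors satisfy (B3). Assumptions (B1) and (B2) hold if $X$ has a positive $C^1$ density $f_X$ on a closed ball of radius $\rho$ about the origin. Indeed, with $r^2=\rho^2-t^2$ and $z$ ranging over the unit ball of $\theta^\perp$, the conditional mean is
$$t\theta+r\int zf_X(t\theta+rz)\,dz\Big/\int f_X(t\theta+rz)\,dz,$$
and the first integral is $O(r)$, so the derivatives are bounded.

**Theorem 2.** *Assume (B1)–(B3). Let $0<\gamma\le1/2$ and $\kappa^*=(2-\gamma)(d-1)$.*

*(i) Let $\gamma\ge1/4$ and $\kappa>\kappa^*$. For every estimator with $\hat\theta-\theta_0=O_p(n^{-\gamma})$ and all Borel sets $A_n\subset\mathbb R^n$,*
$$P\{\mathbf Y(\theta_0)\in A_n\}\le n^{-\kappa}\ \text{ for all large }n\quad\Longrightarrow\quad P\{\mathbf Y(\hat\theta)\in A_n\}\to0 .$$

*(ii) Let $0<\kappa<\kappa^*$. There are sets $A_n$ with $P\{\mathbf Y(\theta_0)\in A_n\}\le n^{-\kappa}$ such that any estimator with rate $n^{-\gamma}$ can be modified, using only the data and $A_n$, into an estimator $\hat\theta$ with the same rate and $P\{\mathbf Y(\hat\theta)\in A_n\}\to1$.*

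*(iii) Let $\gamma<1/4$. There are nonrandom unit vectors $\vartheta_n$ with $|\vartheta_n-\theta_0|\le n^{-\gamma}$, sets $A_n$ and constants $c,C>0$ such that*
$$P\{\mathbf Y(\theta_0)\in A_n\}\le C\exp(-cn^{1-4\gamma}),\qquad P\{\mathbf Y(\vartheta_n)\in A_n\}\to1 .$$

Under (A1) alone the critical exponent is thus $3(d-1)/2$. In particular, Theorem 1 requires some condition on the estimator beyond its rate. Part (i) also applies to cube-root estimators, and it permits the link to be estimated faster than the index.

**Corollary 2.** *Assume (B1)–(B3) with centred normal errors, and let $\hat\theta-\theta_0=O_p(n^{-1/4})$. Suppose that the link on the quantile scale, $G=g\circ F_0^{-1}$, is Hölder of order $\beta\ge1$ near a compact interval $J\subset(0,1)$. Let $\hat G$ be the local polynomial smoother of $\mathbf Y(\hat\theta)$ on the grid $j/(n+1)$, with degree $\lceil\beta\rceil-1$, triweight kernel and bandwidth $(\log n/n)^{1/(2\beta+1)}$. Then*
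$$\sup_J|\hat G-G|=O_p\{(\log n/n)^{\beta/(2\beta+1)}\}.$$

**Remark 1.** Our results compare distributions, whereas [13] compares two estimators on the same sample. That paper also lets the error variance depend on all of $X$, which we exclude for the reason given in Remark 2. The boundary case $\kappa=\kappa^*$ is not decided here.

## 3. Decomposition

The plug-in sample differs from the oracle sample in two ways: $\hat\theta$ depends on the data, and it points in a wrong direction. The first proposition removes the dependence.

**Proposition 1.** *Under (A1)–(A5), $d_{TV}[(\hat\theta,\mathbf D(\hat\theta)),(\theta^*,\mathbf D(\theta^*))]\to0$.*

To treat a fixed wrong direction, define
$$\tau_v=F_0^{-1}\{F_{\theta_v}(X^\top\theta_v)\}.$$
This is a nondecreasing function of $T_v$ with the same law as $T$, and $X^\top\theta_v=\Phi_{\theta_v}(\tau_v)$ almost surely. Hence sorting by $\tau_v$ produces $\mathbf Y(\theta_v)$.

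Let $d_H$ be the $L_2$ distance between square roots of densities. Recall that $d_{TV}\le d_H$ and that $d_H^2$ is subadditive over products.

**Proposition 2.** *Under (A2), as $v\to0$,*
$$\big\|\tau_v-T-v^\top\{\xi-m(T)\}\big\|_2=o(|v|). \tag{3.1}$$
*If (A3) also holds, then*
$$d_H[(\tau_v,Y),(T,Y)]=o(|v|). \tag{3.2}$$

**Proposition 3.** *Assume (B1)–(B3), and let $\lambda\ge2$ be an integer. For small $v$, the likelihood ratio $r_v$ of $(\tau_v,Y)$ with respect to $(T,Y)$ satisfies*
$$E\,r_v(T,Y)^\lambda\le1+C_\lambda|v|^4. \tag{3.3}$$
*Moreover, $\int p_t^\lambda p_s^{1-\lambda}\le1+C_\lambda(t-s)^2$ for $|t-s|\le1$.*

**Remark 2.** By (3.1), matching the marginal laws centres the error in the index, and a centred error affects the law of $Y$ only at second order. This requires the error to carry no further information about $Y$. For bounded $h$ and $\chi\in C_c^\infty$, (3.1) gives
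$$E[\{\chi(\tau_v)-\chi(T)\}h(Y)]=v^\top E[\chi'(T)\operatorname{Cov}\{\xi,h(Y)\mid T\}]+o(|v|).$$
So (3.2) fails whenever such a conditional covariance is nonzero, as it can be when the variance depends on $\xi$.

## 4. Implementation

Theorem 1 needs no change to the estimator, such as rounding or sample splitting. We verify its conditions for profile least squares with a polynomial fit of the link. The criterion is
$$\operatorname{RSS}(\theta)=\min_{\deg h\le k}\sum_{i=1}^n\{Y_i-h(X_i^\top\theta)\}^2 .$$

**Proposition 4.** *In (1.1), let $X$ be supported on a convex body, with density bounded away from zero there. Let $\varepsilon$ be independent of $X$, with mean zero, finite variance and finite Fisher information. Let $g$ have $r>4(d+4)$ bounded continuous derivatives and be nonconstant on the support of $T$. Take $k\asymp n^\nu$ with $1/(2r)<\nu<1/\{8(d+4)\}$.*

*Then there is an estimator satisfying (A1) that is a stationary point of $\operatorname{RSS}$ with probability tending to one. Every such estimator satisfies (A1)–(A5), with $a(T,Y)=\varepsilon g'(T)$ and $H=E\{g'(T)^2\operatorname{Cov}(\xi\mid T)\}$.*

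The bound on $r$ is chosen for a short proof and is not optimized. We have not verified (A4) for the kernel and spline estimators of [15, 25]. Theorem 2 applies to them whenever their rate and (B1)–(B3) hold.

## Appendix

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $v$, and $\varphi_\Sigma$ is the $N(0,\Sigma)$ density.

For $\chi\in C_c^\infty$ we have $\frac d{ds}E\chi(T_{sv})=E\{\chi'(T_{sv})v^\top\xi\}$. Hence the laws $\nu_s$ of $T_{sv}$, $0\le s\le1$, solve the continuity equation with velocity $V_s(t)=E(v^\top\xi\mid T_{sv}=t)$. We use two facts about weakly continuous solutions of that equation with finite second moments.

**(F1)** The Wasserstein distance satisfies $W_2(\nu_0,\nu_1)\le\int_0^1\|V_s\|_{L_2(\nu_s)}ds$ ([2], Theorem 8.3.1).

**(F2)** If $V_s$ is bounded and Lipschitz in $t$, uniformly in $s$, then $\nu_s$ is the image of $\nu_0$ under the flow of $V$ ([2], Proposition 8.1.8).

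**Lemma 1.** *Let $(T,\xi,Y)$ have a density $f$ with respect to $dt\,dx\,\mu(dy)$, and let $\Pi_v$ be conditional expectation given $(T_v,Y)$. If $Z=z(T,\xi,Y)\in L_j$, $j\in\{1,2\}$, then $\Pi_vZ\to\Pi_0Z$ in $L_j$ as $v\to0$. In particular, taking $Y$ constant, the same holds for conditioning on $T_v$ alone.*

*Proof.* Conditional expectations are contractions, so we may take $|z|\le1$ and $j=1$. Let
$$f_v(t,y)=\int f(t-v^\top x,x,y)\,dx,\qquad N_v(t,y)=\int(zf)(t-v^\top x,x,y)\,dx.$$
Translation is continuous in $L_1$, so $f_v\to f_0$ and $N_v\to N_0$ in $L_1$. We have $\Pi_vZ=h_v(T_v,Y)$ with $h_v=N_v/f_v$, and
$$\int|h_v-h_0|f_v\le\|N_v-N_0\|_1+\|f_v-f_0\|_1\to0 .$$
Finally, $E|h_0(T_v,Y)-h_0(T,Y)|\to0$. To see this, approximate $h_0$ in $L_1(f_0)$ by bounded continuous functions and use $\|f_v-f_0\|_1\to0$. □

### A.1. Proof of Proposition 1

Write $v=u/\sqrt n$ and $W(u)=(u,\{(T_{v,i},Y_i)\}_{i=1}^n)$. This is continuous in $u$ and is a one-to-one function of $(\theta_v,\mathbf D(\theta_v))$. Fix $K,\eta>0$ and consider $|u|\le K$.

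*Step 1: a Lipschitz conditional density.* By (A5), the joint density satisfies $f\ge c_01_{I\times\mathcal C\times A}$ for some $c_0>0$. Given the data, mark the observations independently, each with probability $c_01_{I\times\mathcal C\times A}/f$ evaluated at that observation. Take concentric intervals $I''\subset I'\subset I$ of strictly increasing lengths. Let $J(u)$ be the set of marked $i$ with $T_{v,i}\in I'$.

For large $n$, the subdensity of $(T_{v,i},\xi_i,Y_i)$ on $\{i\in J(u)\}$ is exactly $c_01_{I'\times\mathcal C\times A}$. Put
$$\mathcal F_u=\sigma\big(W(u),\,J(u),\,\{\xi_i:i\notin J(u)\}\big).$$
Given $\mathcal F_u$, the vectors $\xi_i$, $i\in J(u)$, are therefore independent and uniform on $\mathcal C$.

Let $G_u\in\mathcal F_u$ be the event that $|a_{ni}(u)|\ge c_1$ for at least $c_1n$ indices $i\in J(u)$. The marked observations with $T_i\in I''$ belong to every $J(u)$, and they form a fraction of the sample with a positive limit. By item 3 of (A4) and (A5), if $c_1$ is small enough, then with probability tending to one $G_u$ holds for all $|u|\le K$ simultaneously.

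We use the inequality $|\sin x/x|\le(1+x^2/3)^{-1/2}$. On $G_u$, for large $n$, the conditional characteristic function of $\Psi_n(u)$ given $\mathcal F_u$ has modulus at most
$$\prod_{j=1}^q(1+c\omega_j^2/n)^{-c_1n/2}\le\prod_{j=1}^q(1+c'\omega_j^2)^{-2}.$$
The right side is integrable against $|\omega|$. So on $G_u$ the conditional density $\zeta_u$ of $\Psi_n(u)$ exists and is $\Lambda$-Lipschitz, with $\Lambda$ free of $n$ and $u$. For every $\rho>0$ it follows that
$$\zeta_u(0)\le E\{\varphi_{\rho^2I}(\Psi_n(u))\mid\mathcal F_u\}+\Lambda\rho\sqrt q\quad\text{on }G_u. \tag{A.1}$$

*Step 2: counting the root.* Let $D=(1+\eta)|\det H|$. Let $E_n$ be an event on which $|\hat u|<K$, $\Psi_n(\hat u)=0$, $0<|\det\nabla\Psi_n(\hat u)|\le D$, and all the $G_u$ hold. It can be chosen with $P(E_n^c)\le P(|\hat u|\ge K)+o(1)$.

Let $O$ be an open set, and let $\mathcal B_\epsilon$ be the ball of radius $\epsilon$ about $0$ in $\mathbb R^q$. For any $\eta'>0$ and small $\epsilon$, differentiability shows that $\{u:|\Psi_n(u)|\le\epsilon\}$ contains $\hat u+\nabla\Psi_n(\hat u)^{-1}\mathcal B_{(1-\eta')\epsilon}$. Hence
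$$1_{E_n}1\{W(\hat u)\in O\}\le D\liminf_{\epsilon\downarrow0}\frac1{|\mathcal B_\epsilon|}\int_{|u|<K}1\{W(u)\in O\}\,1_{G_u}\,1\{|\Psi_n(u)|\le\epsilon\}\,du .$$
Take expectations, apply Fatou's lemma, condition on $\mathcal F_u$ and use (A.1). This gives
$$P\{W(\hat u)\in O\}\le P(E_n^c)+D\int_{|u|<K}E\big[1\{W(u)\in O\}\varphi_{\rho^2I}(\Psi_n(u))\big]du+C_K\rho. \tag{A.2}$$

*Step 3: a conditional central limit theorem.* Fix $u$. Since $Y$ and $\xi$ are independent given $T$, we have $\Pi_0\psi=0$. The variable $\Pi_v\psi$ has mean zero, so Lemma 1 gives $n^{-1/2}\sum_i(\Pi_v\psi)_i\to0$ in $L_2$.

Given $W(u)$, the vectors $\psi_i-(\Pi_v\psi)_i$ are independent and centred. Their average conditional covariance tends to $\Sigma$ in probability, by Lemma 1 applied to $\psi\psi^\top$ and the law of large numbers. The conditional Lindeberg sum tends to zero in mean, because $|\psi-\Pi_v\psi|^2$ is uniformly integrable. With item 2 of (A4), we obtain
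$$E\{\varphi_{\rho^2I}(\Psi_n(u))\mid W(u)\}\to\varphi_{\Sigma+\rho^2I}(Hu)$$
in probability, and in $L_1$ by boundedness.

Insert this limit in (A.2) by dominated convergence. The error is uniform in $O$. Let $n\to\infty$ and then $\rho\to0$. Since $|\det H|\varphi_\Sigma(Hu)$ is the density of $U$,
$$\limsup_n\sup_O\big[P\{W(\hat u)\in O\}-P\{W(U)\in O\}\big]\le\limsup_nP(|\hat u|\ge K)+\eta .$$
By outer regularity, the supremum over open sets is the total variation distance. Let $K\to\infty$ and $\eta\to0$. □

### A.2. Proof of Proposition 2

It suffices to consider sequences $v\to0$ with $v/\delta\to e$, where $\delta=|v|$.

*Proof of (3.1).* Put $D_v=(T_v-\tau_v)/\delta$. The pair $(T_v,\tau_v)$ is a monotone coupling of $\nu_1$ and $\nu_0$, so $\delta\|D_v\|_2=W_2(\nu_0,\nu_1)$. By (F1) and Lemma 1,
$$\limsup\|D_v\|_2\le\|e^\top m(T)\|_2. \tag{A.3}$$
Let $\chi'\in C_c^\infty$. Since $\tau_v$ and $T$ have the same law,
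$$E\{\chi(T_v)-\chi(\tau_v)\}=E\{\chi(T_v)-\chi(T)\}.$$
Taylor expansion of both sides gives $E\{\chi'(T)D_v\}\to E\{\chi'(T)e^\top m(T)\}$. The functions $\chi'$ are dense in $L_2(F_0)$, so $E\{e^\top m(T)D_v\}\to\|e^\top m(T)\|_2^2$. Expanding the square and using (A.3) yields $\|D_v-e^\top m(T)\|_2\to0$, which is (3.1).

*Proof of (3.2).* Let $s_t=p_t^{1/2}$. The variables $\tau_v$ and $T_v$ determine each other almost surely, so
$$d_H^2[(\tau_v,Y),(T,Y)]=E\int\big\{E(s_T^2\mid T_v)^{1/2}-s_{\tau_v}\big\}^2d\mu. \tag{A.4}$$
A Lipschitz curve in a Hilbert space is differentiable almost everywhere. Thus $t\mapsto s_t$ has a derivative $\dot s_T$ at $T$ almost surely, of norm at most $L$. Since $s_t\ge0$, comparing left and right difference quotients shows that $\dot s_T=0$ a.e. on $\{s_T=0\}$.

By (3.1), the Lipschitz bound and uniform integrability,
$$R:=\frac{s_T-s_{\tau_v}}\delta\ \to\ R_0:=-\dot s_T\,e^\top\{\xi-m(T)\}\quad\text{in }L_2(P\otimes\mu).$$
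Lemma 1 extends to $L_j(P\otimes\mu)$, because finite sums of product functions are dense there. Consequently $E(R\mid T_v)\to E(R_0\mid T)=0$ in $L_2$, and
$$Z:=E(R^2\mid T_v)\to Z_0:=E(R_0^2\mid T)\quad\text{in }L_1.$$
The first limit says that $\bar s=E(s_T\mid T_v)$ is within $o(\delta)$ of $s_{\tau_v}$ in $L_2(P\otimes\mu)$.

It remains to bound $\Gamma=\{E(s_T^2\mid T_v)^{1/2}-\bar s\}/\delta$. From $\bar s^2\le E(s_T^2\mid T_v)\le\bar s^2+\delta^2Z$ we get
$$0\le\Gamma\le\min\{Z^{1/2},\ \delta Z/(2\bar s)\}.$$
Every subsequence has a further subsequence along which $Z\to Z_0$ and $\bar s\to s_T$ almost everywhere. Along it, $\Gamma\to0$ on $\{s_T>0\}$ by the second bound. Also $\Gamma\to0$ on $\{s_T=0\}$ by the first bound, since $Z_0=0$ there. As $\Gamma^2\le Z$ and $Z$ converges in $L_1$, generalized dominated convergence gives $\Gamma\to0$ in $L_2$. So (A.4) is $o(\delta^2)$. □

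### A.3. Proof of Proposition 3

By (B1) and (B2), $M(w,t)=E(\xi\mid T_w=t)$ extends to a bounded Lipschitz function of small $w$ and real $t$. Let $Q_s$ be the flow
$$\partial_sQ_s(t)=v^\top M\{sv,Q_s(t)\},\qquad Q_0(t)=t.$$
The map $Q_1$ is an increasing homeomorphism, and by (F2) it carries the law of $T$ to that of $T_v$. Hence $T_v=Q_1(\tau_v)$ almost surely, and
$$T_v-\tau_v=\int_0^1v^\top M\{sv,Q_s(\tau_v)\}\,ds=v^\top M(v,T_v)+O(|v|^2)$$
uniformly. Since $E(T\mid T_v)=T_v-v^\top M(v,T_v)$, we conclude that
$$|T-\tau_v|\le C|v|,\qquad|E(T-\tau_v\mid\tau_v)|\le C|v|^2. \tag{A.5}$$

For $|t-s|\le1$ and $z=y-g(s)$, Taylor expansion and (B3) give
$$\Big|\frac{p_t(y)}{p_s(y)}-1+(t-s)g'(s)\ell'(z)\Big|\le C(t-s)^2e^{C|\ell'(z)|}. \tag{A.6}$$
The score $\ell'(\varepsilon)$ has all exponential moments, because for real $x$
$$1=Ee^{\ell(\varepsilon+x)-\ell(\varepsilon)}\ge Ee^{x\ell'(\varepsilon)-Cx^2}.$$

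Now $r_v(s,y)=E\{p_T(y)\mid\tau_v=s\}/p_s(y)$. By (A.5) and (A.6),
$$|r_v(T,Y)-1|\le C|v|^2e^{C|\ell'(\varepsilon)|}.$$
Since $r_v-1$ has mean zero, the binomial expansion of $r_v^\lambda$ gives (3.3). The last assertion follows in the same way from $|p_t/p_s-1|\le C|t-s|e^{C|\ell'(z)|}$. □

### A.4. Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Given $U=u$, put $v=u/\sqrt n$. Then $\mathbf D(\theta^*)=\{(\Phi_{\theta_v}(\tau_{v,i}),Y_i)\}$ almost surely. Its total variation distance from $\{(\Phi_{\theta_v}(T_i),Y_i)\}$ is at most $\sqrt n\,o(|v|)=o(1)$, by (3.2). Dominated convergence in $u$ and Proposition 1 give (2.2).

The variables $\Phi_{\theta^*}(T_i)$ are almost surely distinct and ordered like the $T_i$. So (2.3) follows by sorting.

If $m(T)$ is not almost surely zero, choose $\chi$ with $\chi'\in C_c^\infty$ and $b=E\{\chi'(T)m(T)\}\ne0$. Then
$$n^{-1/2}\sum_i\{\chi(X_i^\top\theta^*)-E\chi(T)\}=n^{-1/2}\sum_i\{\chi(T_i)-E\chi(T)\}+b^\top U+o_p(1).$$
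The limiting normal law has variance larger than the oracle's by $\operatorname{Var}(b^\top U)>0$. Proposition 1 completes the proof. □

*Corollary 1.* Fix $u$ and $\eta>0$, and put $v=u/\sqrt n$ and $S=X^\top\theta_v$. Choose $w\in C_c^\infty$ with $\|w(T)+u^\top m(T)\|_2\le\eta$. By (3.1),
$$\|S+n^{-1/2}w(S)-\tau_v\|_2\le n^{-1/2}\{\eta+o(1)\}.$$
By (A.4), (3.2) and (A3), the sample $\mathbf D(\theta_v)$ is therefore within total variation distance $L\eta+o(1)$ of a sample from the univariate model in the statement. The regression function of that model is uniformly within $O(n^{-1/2})=o(r_n)$ of $g$. Letting $\eta\to0$ proves both coverage bounds for $\mathbf D(\theta_v)$. Integrate over $u$ by Fatou's lemma and apply Proposition 1. □

### A.5. Proofs of Theorem 2 and Corollary 2

*Part (i).* Fix $K>0$, $0<\epsilon<1/2$ and an integer $\lambda\ge2$. Put $\delta=Kn^{-\gamma}$, and let $|\xi|\le R$. For nonrandom $|w|\le\delta$ we have $n|w|^4\le K^4$. So Hölder's inequality and (3.3) give
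$$P\{\mathbf Y(\theta_w)\in A_n\}\le Cn^{-\kappa(1-1/\lambda)}. \tag{A.7}$$

Cover $\{|v|\le\delta\}$ by $O(n^{\kappa^*})$ balls of radius $n^{-2}$, with centres $w$ in that set. Let $M_w$ count the pairs $i<j$ with $|T_{w,i}-T_{w,j}|\le2Rn^{-2}$.

All moments of $M_w$ are bounded uniformly in $n$ and $w$. Indeed, a $k$-tuple of pairs forms a graph with, say, $l$ vertices and $l'\le l/2$ components. There are $O(n^l)$ such tuples. The density of $T_w$ is uniformly bounded, so a spanning forest shows that all pairs in the tuple are counted with probability $O(n^{-2(l-l')})=O(n^{-l})$. By Markov's inequality, $\max_wM_w\le n^\epsilon$ with probability tending to one.

Condition on $\mathbf X=(X_1,\dots,X_n)$ and suppose $M_w\le n^\epsilon$. Only the counted pairs can change order as $v$ varies over the ball about $w$. These pairs define $M_w$ hyperplanes in $\mathbb R^q$, whose arrangement has $O(n^{\epsilon q})$ faces. Hence at most $Cn^{\epsilon q}$ orderings $\pi$ occur. Each agrees with the ordering $\pi_w$ at the centre outside at most $2n^\epsilon$ positions.

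At every position $j$ we have $|T_{\pi(j)}-T_{\pi_w(j)}|\le C\delta$. This holds because moving all points by at most $R\delta$ moves every order statistic by at most $R\delta$.

Given $\mathbf X$, the vector $(Y_{\pi(j)})_j$ has density $\prod_jp_{T_{\pi(j)}}$. By Proposition 3, its likelihood ratio with respect to $\mathbf Y(\theta_w)$ has $\lambda$th moment at most $(1+C\delta^2)^{2n^\epsilon}\le C$. Therefore
$$P\{(Y_{\pi(j)})_j\in A_n\mid\mathbf X\}\le C\,P\{\mathbf Y(\theta_w)\in A_n\mid\mathbf X\}^{1-1/\lambda}.$$
Sum over $\pi$ and $w$, and use Jensen's inequality and (A.7). This yields
$$P\{\mathbf Y(\theta_v)\in A_n\text{ for some }|v|\le\delta\}\le o(1)+Cn^{\kappa^*+\epsilon q-\kappa(1-1/\lambda)^2}.$$
The exponent is negative for small $\epsilon$ and large $\lambda$. Since $K$ is arbitrary, (i) follows.

*Part (ii).* Put $\delta=n^{-\gamma}$. We first show that, with probability tending to one, at least $cn^{\kappa^*}$ open cells of the arrangement of hyperplanes $\{v:T_{v,i}=T_{v,j}\}$ meet $\{|v|<\delta\}$.

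By (B1), we can choose an interval $I$ and cubes $\mathcal C_0,\dots,\mathcal C_q$, centred at $x_0,x_0+he_1,\dots,x_0+he_q$, such that the density of $(T,\xi)$ is bounded below on each $I\times\mathcal C_k$. Here $e_k$ are the coordinate vectors, and the sides of the cubes are a small multiple of $h$. Cut $I$ into subintervals of length about $c_2\delta$, and split the sample into $q$ groups of nearly equal size.

Since $n\delta\ge\sqrt n$, Chernoff's bound shows that, with probability tending to one, each group has at least $cn\delta$ points in each product of a subinterval and a cube. Group $k$ then contains at least $cn^2\delta$ pairs with $\xi_i\in\mathcal C_k$, $\xi_j\in\mathcal C_0$, and $T_i,T_j$ in the same subinterval.

Select one such pair from each group. The normals $\xi_i-\xi_j$ are close to $he_1,\dots,he_q$. So for small $c_2$ the $q$ hyperplanes meet in a single vertex with $|v|<\delta$. Different selections almost surely give different vertices. Indeed, any other pair from one of the groups contains an observation not used in the first selection, and that observation has a density.

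Now fix a generic linear functional on $\mathbb R^q$. Each of these vertices is its unique minimizer over one of the orthants formed by the $q$ hyperplanes, and hence over the closure of some cell. Different vertices thus give different cells. This proves the count $c(n^2\delta)^q=cn^{\kappa^*}$. Different cells give different orderings.

Choose $\eta_n>0$ so small that $\min_{i\neq j}|Y_i-Y_j|>\eta_n$ with probability tending to one. Partition $\mathbb R^n$ into cubes of side $\eta_n$. Form a random set $\mathcal A$ by including each cube independently with probability $n^{-\kappa}/3$. Different orderings place the sorted responses in different cubes. Averaged over $\mathcal A$, the probability that none of the above orderings falls in $\mathcal A$ is therefore at most
$$o(1)+(1-n^{-\kappa}/3)^{cn^{\kappa^*}}\to0 .$$
The average of $P\{\mathbf Y(\theta_0)\in\mathcal A\}$ is $n^{-\kappa}/3$. By Markov's inequality, some realization $A_n$ has oracle probability at most $n^{-\kappa}$ and is hit by one of these orderings with probability tending to one.

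Let $\tilde\theta$ be an estimator with rate $n^{-\gamma}$. In a fixed countable dense subset of the sphere, take the first $\hat\theta$ with $\mathbf Y(\hat\theta)\in A_n$ whose distance from $\tilde\theta$ is within $1/n$ of the infimum over such points. Put $\hat\theta=\tilde\theta$ if there is none. Since $|\theta_v-\theta_0|\le|v|$, with probability tending to one the search succeeds and
$$|\hat\theta-\tilde\theta|\le|\tilde\theta-\theta_0|+\delta+1/n .$$
This proves (ii).

*Part (iii).* Let $v=\delta e$ with $\delta=n^{-\gamma}$ and a fixed unit vector $e$, and put $\vartheta_n=\theta_v$. Let $\Xi(t)=E\arctan\{g(t)+\varepsilon\}$. This function is bounded, with a bounded continuous derivative that vanishes only where $g'$ does. Since $\tau_v$ and $T$ have the same law, (3.1) gives
$$E\{\Xi(\tau_v)\arctan Y\}=E\Xi(T)^2-\tfrac12E\{\Xi(\tau_v)-\Xi(T)\}^2=E\Xi(T)^2-\{c_3+o(1)\}\delta^2,$$
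where $c_3=\frac12E\{\Xi'(T)^2\operatorname{Var}(e^\top\xi\mid T)\}>0$.

For $\mathbf y\in\mathbb R^n$ define
$$S_n(\mathbf y)=n^{-1}\sum_j\Xi\big\{F_0^{-1}\big(j/(n+1)\big)\big\}\arctan y_j .$$
Let $w\in\{0,v\}$, and let $\hat F$ be the empirical distribution function of the $\tau_{w,i}$. The average distance between two sorted lists equals the integrated distance between their distribution functions. As $T$ is bounded,
$$\Big|S_n\{\mathbf Y(\theta_w)\}-n^{-1}\sum_i\Xi(\tau_{w,i})\arctan Y_i\Big|\le C\big(\|\hat F-F_0\|_\infty+n^{-1}\big).$$
By the Dvoretzky-Kiefer-Wolfowitz and Hoeffding inequalities, $S_n\{\mathbf Y(\theta_w)\}$ is within $c_3\delta^2/4$ of $E\{\Xi(\tau_w)\arctan Y\}$ outside an event of probability $Ce^{-cn\delta^4}$. The set $A_n=\{S_n<E\Xi(T)^2-c_3\delta^2/2\}$ has the required properties. □

*Corollary 2.* Fix $\kappa>2q$. The $j$th entry of $\mathbf Y(\theta_0)$ is $G(U_{(j)})+\varepsilon_j'$, with uniform order statistics $U_{(j)}$ and i.i.d. normal $\varepsilon'_j$. Outside an event of probability $n^{-\kappa}/2$, we have $\max_j|U_{(j)}-j/(n+1)|\le C(\log n/n)^{1/2}$.

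With bandwidth $h$, the local polynomial weights reproduce polynomials, have bounded absolute sum, and have sum of squares $O\{(nh)^{-1}\}$; see [24], Section 1.6. They are also Lipschitz in the location, with a constant polynomial in $n$. A normal tail bound on a polynomial grid now shows that the oracle error is at most $C\{h^\beta+(\log n/(nh))^{1/2}\}$, outside an event of probability $n^{-\kappa}$. Apply Theorem 2(i) with $\gamma=1/4$. □

### A.6. Proof of Proposition 4

The argument uses standard series estimates, as in [21]. The criterion is unchanged by rescaling the index, so we may work with $T_v$. All bounds below are uniform in $|v|\le K/\sqrt n$.

By convexity, a subinterval of length $s$ of the support of $T$ has probability at least $cs^d$. Markov's inequality for polynomials then gives
$$\|h^{(j)}\|_\infty\le Ck^{d+2j}\|h(T)\|_2,\qquad \deg h\le k,\quad j\le2 .$$
This persists on the support enlarged by $O(n^{-1/2})=o(k^{-2})$. Thus the vector $\mathbf b$ of orthonormal polynomials in $L_2(F_0)$ satisfies $|\mathbf b^{(j)}|\le C\zeta$ for $j\le2$, where $\zeta=k^{d+4}$ and $\zeta^4=o(\sqrt n)$.

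By Jackson's theorem, there are polynomials $g_k$ of degree at most $k$ with $\|g_k-g\|_\infty=O(k^{-r})=o(n^{-1/2})$ on a neighbourhood of the support. Their first two derivatives converge uniformly to those of $g$.

Let $\hat g_v=g_k+\mathbf b^\top\beta_v$ be the least squares fit, with residuals $\hat\varepsilon_i$ and normalized Gram matrix $\hat{\mathcal G}_v$. Second moment bounds at $v=0$ and the bound on $\mathbf b'$ give
$$\hat{\mathcal G}_v=I+O_p(\zeta^2n^{-1/2}),\qquad\beta_v=O_p(\zeta n^{-1/2}).$$
Hence $\max_i|\hat\varepsilon_i-\varepsilon_i|$ and $\|\hat g_v^{(j)}-g_k^{(j)}\|_\infty$, $j\le2$, are $O_p(\zeta^2n^{-1/2})$. Take
$$\Psi_n(u)=-\tfrac12\nabla_u\operatorname{RSS}(\theta_{u/\sqrt n})=n^{-1/2}\sum_i\hat\varepsilon_i\,\hat g_v'(T_{v,i})\,\xi_i .$$
This has the form (2.1), and item 3 of (A4) holds.

Differentiating the normal equations gives $-\nabla\Psi_n=L_1-L_2^\top\hat{\mathcal G}_v^{-1}L_2$. With all functions evaluated at $T_{v,i}$,
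$$L_1=n^{-1}\sum_i\{(\hat g_v')^2-\hat\varepsilon_i\hat g_v''\}\xi_i\xi_i^\top\to_pE\{g'(T)^2\xi\xi^\top\},$$
$$L_2=n^{-1}\sum_i(\hat g_v'\mathbf b-\hat\varepsilon_i\mathbf b')\xi_i^\top=\Gamma_k+O_p(\zeta^3n^{-1/2}),\qquad\Gamma_k=E\{\mathbf b(T)g_k'(T)\xi^\top\}.$$
The function $\Gamma_k^\top\mathbf b$ is the projection of $g_k'm$ onto polynomials of degree at most $k$, so it tends to $g'm$ in $L_2(F_0)$. Therefore $\nabla\Psi_n\to_p-H$ uniformly on compact sets. The matrix $H$ is positive definite, since $X$ has a density and $P\{g'(T)\ne0\}>0$.

At $v=0$ put $\omega_i=g_k'(T_i)\xi_i-\Gamma_k^\top\mathbf b(T_i)$. Then $E\{\omega_i\mathbf b(T_i)^\top\}=0$, and $\omega_i\to g'(T_i)\{\xi_i-m(T_i)\}$ in $L_2$. The residuals are orthogonal to $\mathbf b$, so
$$\Psi_n(0)=n^{-1/2}\sum_i\hat\varepsilon_i\omega_i+\Big\{n^{-1/2}\sum_i\hat\varepsilon_i\xi_i\mathbf b'(T_i)^\top\Big\}\beta_0 .$$
The matrix in braces is $O_p(\zeta^3)$, so the last term is $O_p(\zeta^4n^{-1/2})=o_p(1)$. In the first term, substitute
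$$\hat\varepsilon_i=\varepsilon_i+(g-g_k)(T_i)-\mathbf b(T_i)^\top\beta_0.$$
The three contributions are $n^{-1/2}\sum_i\psi_i+o_p(1)$, $o_p(1)$ and $O_p(\zeta^2n^{-1/2})$. Together with the convergence of $\nabla\Psi_n$, this proves item 2 of (A4), and item 1 at any stationary point satisfying (A1).

It also follows that, uniformly on compact sets,
$$\operatorname{RSS}(\theta_{u/\sqrt n})=\operatorname{RSS}(\theta_0)-2\Psi_n(0)^\top u+u^\top Hu+o_p(1).$$
So a local minimizer with $\hat u=O_p(1)$ exists with probability tending to one.

Assumptions (A2) and (A3) are immediate. Finally, finite Fisher information makes the error density continuous. Hence (A5) holds on a small box around an interior predictor value with $g'(T)\ne0$ and a nonzero error value of positive density. □
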